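\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Real and Non-Real Solutions of Likelihood Equations for Low-Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the ranks $r$ for which, in every format $m\times n$, the likelihood equations for matrices of rank $r$ have only real solutions for some generic positive data. This happens exactly for $r\le 2$. In rank two we construct an open set of such data for all $m$ and $n$. For each $r\ge3$ we prove that, once $n\ge m\ge m_0(r)$, \emph{every} positive data matrix has at least $2^{cn}$ non-real critical points, where $c=c(r)>0$. The non-real solutions lie near a rigid configuration of points and hyperplanes defined by roots of unity. Neither proof requires the computation of a discriminant.
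\end{abstract}

\maketitle

\section{Introduction}

Maximum likelihood estimation on an algebraic statistical model leads to a polynomial system, the \emph{likelihood equations}, whose parameters are the observed data. For generic data the number of complex solutions is a constant, the \emph{ML-degree} \cite{CHKS,HKS}. The number of real solutions depends on the data, and this raises a basic question:
\begin{quote}
\textit{Are there positive data for which all solutions of the likelihood equations are real?}
\end{quote}
It asks whether the \emph{real solution classification} of the model contains a region in which the ML-degree is attained. The same question has a long history in enumerative geometry; see \cite{Sottile}.

For linear models all solutions are real for all positive data, by a theorem of Varchenko \cite{Var}. Friedman \cite{Fri1} proved that they are also all real for the squared Grassmannian of lines. When the number of real solutions varies, the usual approach is to compute a discriminant and to sample its complement. In this way Rodriguez and Tang \cite{RT} found that singular symmetric $3\times3$ matrices have $2$ or $6$ real critical points; see \cite{Fri2} for a study of the Grassmannian $\mathrm{Gr}(2,4)$. Tang, de Wolff and Zhao \cite{TWZ} used the structure of elimination ideals to reach larger models, and \cite{TXZ} treats the nonproperness set. The results of \cite{TWZ} also show the limits of this approach. For $3\times 3$ matrices of rank two, the discriminant of the elimination polynomial has degree $342$ and fills more than $32$ GB.

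That model is the first nontrivial member of the family of $m\times n$ probability matrices of rank $r$. The Zariski closures of these sets are those of the mixtures of $r$ independence models. Hauenstein, Rodriguez and Sturmfels \cite{HRS} solved their likelihood equations numerically. For one $5\times5$ data matrix they found $1774$ real solutions out of $6776$ in rank two, and $15450$ out of $61326$ in rank three. Draisma and Rodriguez \cite{DR} proved a duality between the ranks $r$ and $m+1-r$. Rodriguez and Wang \cite{RW} computed the ML-degree in rank two, and Betti, Borovik, Finkel, Sturmfels and Zacovic \cite{BBFSZ} related it to scattering equations on complete bipartite graphs. To our knowledge, the question above has remained open for this family in every rank $r\geq 2$.

Our \textbf{goal} is to decide for which $r$ the answer is yes in all formats. The \textbf{main contributions} are as follows, where $m\le n$.
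\begin{enumerate}
\item In rank two, every format has a nonempty open set of positive data for which all critical points are real; see Theorem \ref{th:two}. By duality the same holds in rank $m-1$.
\item For every $r\ge3$ there are $m_0$ and $c>0$ such that, for $n\ge m\ge m_0$, every positive data matrix has at least $2^{cn}$ non-real critical points of rank $r$; see Theorem \ref{th:main}. For generic positive data the same holds in rank $m+1-r$.
\end{enumerate}
The second statement is our main theorem. Its assertion about rank $r$ needs no genericity and no bound on the ratios between the entries of the data. Hence it applies to all regions of positive data in the complement of the discriminant at once. Table \ref{tab:summary} summarizes the answers.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Rank & Formats & Can all solutions be real? & Reference\\ \hline
$1$ or $m$ & all & yes & ML-degree one\\ \hline
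$2$ or $m-1$ & $2\le m\le n$ & yes & Theorem \ref{th:two}\\ \hline
$r$ or $m+1-r$, for $r\ge3$ & $m_0(r)\le m\le n$ & no & Corollary \ref{cry:main}\\ \hline
\end{tabular}
\smallskip
\caption{Reality of the likelihood equations for generic positive data.}\label{tab:summary}
\end{table}

We do not estimate $m_0(r)$, and formats below this threshold, such as $5\times5$ matrices of rank three, remain open. We count real solutions and make no claim about how many of them are positive.

In Section \ref{sec:prelim} we fix definitions and rewrite the likelihood equations in a form that is invariant under scaling rows and columns. Section \ref{sec:two} treats rank two. In Section \ref{sec:config} we construct a rigid non-real configuration of points and hyperplanes. In Section \ref{sec:main} we use it to prove the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
A \emph{data matrix} is a matrix $U=(u_{ij})$ with $1\le i\le m$ and $1\le j\le n$. It is \emph{positive} if all its entries are. We write $\mu_i$ for its row sums, $\nu_j$ for its column sums, and $u_{++}$ for the sum of all entries. The all-ones matrix is $\one$, the standard basis of $\C^r$ is $e_1,\dots,e_r$, and $\ip{\cdot}{\cdot}$ is the standard bilinear pairing.

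\subsection{Algebraic Statistics}

\begin{definition}[\bf Critical Points and ML-Degree]
Let $\cM_r(m,n)$ be the manifold of complex $m\times n$ matrices $P$ of rank exactly $r$ whose entries are nonzero and sum to $1$. The solutions of the \emph{likelihood equations} are the critical points of $\ell_U=\sum u_{ij}\log p_{ij}$ on $\cM_r(m,n)$. Their number for generic $U$ is the \emph{ML-degree} $N_r(m,n)$.
\end{definition}

\begin{definition}[\bf Fully Real Model]
We call $\cM_r(m,n)$ \emph{fully real} if there is a nonempty open set of positive data matrices for which all critical points are real.
\end{definition}

We use two known results.

\begin{theorem}[{\cite[Theorem 1]{DR}}]\label{th:dual}
Let $1\le r\le m\le n$ and let $U$ be generic. There is a bijection $P\mapsto P'$ from the critical points of rank $r$ to those of rank $m+1-r$ such that $p_{ij}p'_{ij}=u_{ij}\mu_i\nu_j/u_{++}^3$. For real $U$ it preserves reality.
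\end{theorem}

The next statement is the index theorem of Franecki and Kapranov, combined with the value of the local Euler obstruction at the vertex of a cone.

\begin{theorem}[{\cite{FK}; see also \cite[Section 2]{RW}}]\label{th:euler}
Let $W\subseteq(\C^*)^k$ be a closed irreducible subvariety that is smooth outside one point $w$. Suppose that near $w$ it is the cone over a smooth projective variety $Y$, and let $H$ be a generic hyperplane in the projective space containing $Y$. For generic $u$, the number of critical points of $\sum u_i\log z_i$ on $W\setminus\{w\}$ is
\[(-1)^{\dim W}\bigl(\chi(W\setminus\{w\})+\chi(Y\setminus H)\bigr).\]
\end{theorem}

\subsection{Bordered Likelihood Equations}
To \emph{border} a matrix is to add a row $0$ and a column $0$ so that all row and column sums vanish. For the data this gives
\[u_{i0}=-\mu_i,\qquad u_{0j}=-\nu_j,\qquad u_{00}=u_{++}.\]

\begin{definition}[\bf Bordered Likelihood Function]
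Let $X_r(m,n)$ be the set of $(m+1)\times(n+1)$ matrices of rank exactly $r$ without zero entries, modulo scaling of rows and columns. On it we consider
\begin{equation}\label{eq:F}
F_U~=~\sum_{i=0}^m\sum_{j=0}^nu_{ij}\log p_{ij}~=~\sum_{i=1}^m\sum_{j=1}^nu_{ij}\log Z_{ij},\qquad Z_{ij}=\frac{p_{ij}\,p_{00}}{p_{i0}\,p_{0j}}.
\end{equation}
\end{definition}

The cross-ratios $Z_{ij}$ identify $X_r(m,n)$ with the irreducible manifold
\[\{Z\in(\C^*)^{m\times n}\mid\operatorname{rank}(Z-\one)=r-1\}.\]
A point is \emph{real} if $Z$ is real, or equivalently if all cross-ratios $p_{ij}p_{kl}/(p_{il}p_{kj})$ are real.

The following reformulation is in the spirit of \cite{DR}. For $r=2$ the resulting equality of ML-degrees appears in \cite[Section 6]{BBFSZ}.

\begin{proposition}\label{pro:border}
Suppose that the bordered data matrix has no zero entry. Then bordering is a bijection from the critical points of $\ell_U$ on $\cM_r(m,n)$ to those of $F_U$ on $X_r(m,n)$. For real $U$ it commutes with complex conjugation.
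\end{proposition}

\begin{proof}
A matrix $Q$ is orthogonal to the manifold of rank $r$ matrices at $P$ if and only if $PQ^T=0$ and $P^TQ=0$. So $P$ is critical for $\ell_U$ if and only if these equations hold with $Q=(u_{ij}/p_{ij})-\lambda\one$ for some $\lambda$. The trace gives $\lambda=u_{++}$. The diagonal entries then show that $P$ has row sums $\mu_i/u_{++}$ and column sums $\nu_j/u_{++}$.

Thus the bordered matrix $\hat P$ has no zero entry. The gradient $\hat Q=(u_{ij}/\hat p_{ij})$ of $F_U$ equals $u_{++}$ throughout row $0$ and column $0$, so $\hat Q-u_{++}\one$ is $Q$ padded with zeros. Since $\hat P$ has zero row and column sums, $\hat P\hat Q^T=0$ and $\hat P^T\hat Q=0$.

Conversely, a critical point of $F_U$ has a unique representative $\hat P$ whose gradient equals $u_{++}$ throughout row $0$ and column $0$. The equations $\hat P\hat Q^T=0$ and $\hat P^T\hat Q=0$ force its row and column sums to vanish, and $\hat p_{00}=1$. Hence $\hat P$ is obtained by bordering some $P\in\cM_r(m,n)$, and the computation above can be reversed. The last assertion is clear.
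\end{proof}

From now on we work on $X_r(m,n)$ and use two standard facts.
\begin{description}
\item[(F1)] For any $U$, the function $F_U$ has at most $N_r(m,n)$ nondegenerate critical points. Indeed, they persist under perturbation of $U$. Real ones stay real under real perturbations.
\item[(F2)] For generic $U$, no critical point lies in a given proper closed subvariety. Indeed, the pairs $(Z,U)$ with $Z$ critical for $F_U$ form a vector bundle over $X_r(m,n)$ of total dimension $mn$.
\end{description}

\section{Real Solutions in Rank Two}\label{sec:two}

In this section we write $X(m,n)=X_2(m,n)$ and $N(m,n)=N_2(m,n)$. We allow all $m,n\ge1$, so that $N(1,n)=N(m,1)=0$.

\subsection{Statement and Examples}

\begin{theorem}\label{th:two}
For all $2\le m\le n$, the models $\cM_2(m,n)$ and $\cM_{m-1}(m,n)$ are fully real.
\end{theorem}

We build the data one column at a time, each column much smaller than those before it. Such degenerations are known as soft limits; see \cite{CUZ,ABFKST}. The solutions fall into three families, which correspond to the three terms of the following recursion. A different recursion is given in \cite{RW}.

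\begin{lemma}\label{lm:rec}
For $m,n\ge2$ we have
\[N(m,n)=(m-1)N(m,n-1)+\sum_{k=2}^{m-1}\binom{m+1}{k}N(m+1-k,n-1)+R(m,n),\]
where $R(m,n)=\binom{m-1}{n-2}$ if $n\le m$, and $R(m,n)=0$ otherwise.
\end{lemma}

\begin{example}
For the $3\times3$ matrix model of \cite{TWZ}, the three families have sizes $2$, $6$ and $2$. For $4\times4$ matrices we get
\[N(4,4)=3\cdot26+(10\cdot10+10\cdot1)+3=191,\]
in agreement with \cite{HRS}. By Theorem \ref{th:two}, all $10$, respectively all $191$, solutions can be real.
\end{example}

\subsection{Proofs}
A matrix of rank two can be written as $p_{ij}=\det(x_i,y_j)$. So $X(m,n)$ is the space of tuples $(x_0,\dots,x_m;y_0,\dots,y_n)$ of points of $\PP^1$, modulo $\mathrm{PGL}_2$, such that $x_i\ne y_j$ for all $i,j$, the $x_i$ are not all equal, and the $y_j$ are not all equal. In an affine coordinate, $F_U=\sum_{i,j\ge0}u_{ij}\log(x_i-y_j)$. We also write $Z_{ij}=1+a_ib_j$ with nonzero vectors $a,b$, which are unique up to reciprocal scaling.

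\begin{proof}[Proof of Lemma \ref{lm:rec}]
Put $\chi(m,n)=\chi(X(m,n))$. We apply Theorem \ref{th:euler} to $X(m,n)\cup\{\one\}$, with $Y=\PP^{m-1}\times\PP^{n-1}$. The set $Y\setminus H$ fibers over the smaller factor with affine spaces as fibers. Hence
\begin{equation}\label{eq:chi}
(-1)^{m+n-1}N(m,n)=\chi(m,n)+\min(m,n).
\end{equation}
This also holds if $m=1$ or $n=1$, where $X(m,n)$ is a torus minus a point.

The part of $X(m,n)$ where $y_0=\dots=y_{n-1}$ is a torus minus a point and has Euler characteristic $-1$. The rest maps to $X(m,n-1)$ by forgetting $y_n$, with fibers $\PP^1\setminus\{x_0,\dots,x_m\}$. Such a fiber has Euler characteristic $1-m+\sum_I(-1)^{|I|}$, where $I$ runs over the sets of at least two indices on which $x_i$ is constant. For $|I|=k\le m$, the locus where $x_i$ is constant on $I$ is a copy of $X(m+1-k,n-1)$. Therefore
\[\chi(m,n)=(1-m)\chi(m,n-1)+\sum_{k=2}^m(-1)^k\binom{m+1}{k}\chi(m+1-k,n-1)-1.\]

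Let $f(s)=\min(s,n-1)$, and let $\Delta$ be the forward difference operator. Substituting \eqref{eq:chi} gives the recursion of the lemma with a remainder $R$ satisfying
\begin{align*}
(-1)^{m+n-1}R&=f(m-1)+(m-1)f(m)-\sum_{k=2}^m(-1)^k\binom{m+1}{k}f(m+1-k)\\
&=\Delta^2f(m-1)-\Delta^{m+1}f(0).
\end{align*}
Now $\Delta^2f(s)$ is $-1$ for $s=n-2$ and $0$ otherwise. Thus $-\Delta^{m+1}f(0)=(-1)^{m+n-1}\binom{m-1}{n-2}$. The term $\Delta^2f(m-1)$ is nonzero only for $n=m+1$, where it cancels this contribution. So $R=R(m,n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Let $\pi$ be a partition of $\{0,\dots,m\}$ into $m'+1\ge2$ blocks. Add up the rows of the bordered data within each block, and regard the block of $0$ as the new row $0$. The result is the bordering of an $m'\times n$ matrix $U_\pi$. The map $U\mapsto U_\pi$ is linear, surjective, and preserves positivity.

Call a positive $U$ \emph{good} if, for every $\pi$, the function $F_{U_\pi}$ has $N(m',n)$ nondegenerate real critical points. Good matrices form an open set, and if $U$ is good then so is each $U_\pi$. By Proposition \ref{pro:border} and Theorem \ref{th:dual}, it suffices to show that good matrices exist for all $m,n\geq 1$.

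We use induction on $n$. If $n=1$ or $m=1$ there is nothing to prove. Let $U'$ be a good $m\times(n-1)$ matrix and $v$ a positive vector, with $(U',v)$ generic. Put $U=(U'\mid tv)$ and $v_0=-\sum_{i\ge1}v_i$. Then
\[F_U=F_{U'}+t\sum_{i=0}^mv_i\log\frac{x_i-y_n}{x_i-y_0}.\]
We construct $N(m,n)$ nondegenerate real critical points for all small $t>0$. The same argument applies to each of the finitely many pairs $(U'_\pi,v_\pi)$, so it shows that $U$ is good. In each case we apply the real implicit function theorem at $t=0$.

\smallskip\noindent\textbf{Family 1.}
Take a critical point of $F_{U'}$. It is real and nondegenerate, and its $x_i$ are distinct by (F2). After division by $t$, the equation for $y_n$ says that the form $\sum_iv_i\,dy/(y-x_i)$ vanishes at $y_n$. Putting $x_0=\infty$, we see that this form has a simple real zero between any two consecutive points among $x_1,\dots,x_m$. The Jacobian matrix at $t=0$ is block triangular and invertible. We obtain $(m-1)N(m,n-1)$ solutions.

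\smallskip\noindent\textbf{Family 2.}
Let $I\subset\{0,\dots,m\}$ have $k$ elements, where $2\le k\le m-1$. Merge the rows of $U'$ indexed by $I$, and take a critical point $s^*\in X(m+1-k,n-1)$ for the merged data. It is real and nondegenerate. By (F2), the merged point $x_I$ and the points $x_l$ with $l\notin I$ are pairwise distinct.

For $i\in I$ put $E_i=\sum_{j=0}^{n-1}u'_{ij}/(x_I-y_j)$. Without changing the merged data, we can add any vector with sum zero to row $i$ and subtract it from another row of $I$. Some such vector changes $E_i$, because the $y_j$ are not all equal. So $E_i\ne0$ for generic $U'$.

Choose real local coordinates $s$ near $s^*$, together with representing configurations whose points are all finite. Place $y_n$ at the merged point, and set $x_i=y_n+\xi_i$ for $i\in I$. Where all $\xi_i\ne0$, the pair $(s,\xi)$ is a system of local coordinates on $X(m,n)$. We have
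\[F_U=F_{U'}(s,\xi)+t\sum_{i\in I}v_i\log\xi_i+tK(s,\xi),\]
with $F_{U'}$ and $K$ holomorphic at $(s^*,0)$. The critical equations are
\[\partial_s(F_{U'}+tK)=0,\qquad \xi_i\,\partial_{\xi_i}(F_{U'}+tK)+tv_i=0\quad(i\in I).\]
At $t=0$ they have the solution $(s^*,0)$. The Jacobian matrix there is block triangular, and its diagonal blocks are the Hessian of the merged problem and $\operatorname{diag}(E_i)$. So the solution continues to small $t>0$, where the equations force $\xi_i\ne0$. This accounts for the sum in Lemma \ref{lm:rec}.

\smallskip\noindent\textbf{Family 3.}
Suppose that $n\le m$. Use $Z_{ij}=1+a_ib_j$ with $b_n=1$ and $b_j=t\beta_j$ for $j<n$. Then
\[t^{-1}F_U=\sum_{i=1}^mv_i\log(1+a_i)+\sum_{j=1}^{n-1}\beta_j\sum_{i=1}^mu'_{ij}a_i+O(t).\]
At $t=0$ this is the Lagrangian of $\sum v_i\log(1+a_i)$ on the subspace $\{a\mid U'^Ta=0\}$, which has dimension $m-n+1$. The $m$ hyperplanes $a_i=-1$ are in general position in this subspace. So they bound $\binom{m-1}{m-n+1}=R(m,n)$ bounded real regions.

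In each such region $\sum v_i\log|1+a_i|$ has a maximum with negative definite Hessian, as in \cite{Var}. The maximum is not at $a=0$, because $v$ is not in the column span of $U'$. Since $U'$ has independent columns, the maximum and its multipliers $\beta$ form a nondegenerate critical point of the Lagrangian. We obtain $R(m,n)$ solutions.

\smallskip
Within each family the solutions have different limits in the coordinates used. To separate the families, forget $y_n$ and let $t\to0$. In Family 1 the limit has distinct $x_i$, in Family 2 exactly the $x_i$ with $i\in I$ coincide, and in Family 3 the limit is $Z=\one$. By Lemma \ref{lm:rec} we have found $N(m,n)$ solutions.
\end{proof}

\section{A Rigid Configuration of Roots of Unity}\label{sec:config}

A matrix of rank $r$ can be written as $p_{ij}=\ip{x_i}{y_j}$, so its rows are points and its columns are hyperplanes in $\PP^{r-1}$. In Family 2 above, a small column of the data held several points close to one hyperplane. On $\PP^1$ such incidences only make points coincide. For $r\ge3$ they can force non-real coordinates.

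In this section we fix $r\ge3$ and construct a suitable incidence structure. It depends only on $r$. Its points belong to a Dowling geometry \cite{Dow}.

\subsection{The Construction}
Put $\gamma_1=1$, $\gamma_r=-1$, and $\gamma_l=3^l$ for $1<l<r$. The sums $\gamma_l+\gamma_{l'}$ with $l<l'$ are distinct. Let $D>0$ be a common multiple of the nonzero ones, and set
\[V_l=\bigl(D(\gamma_l+1),\,\gamma_l^2-1\bigr)\in\Z^2,\qquad d=2D.\]
Since $V_l-V_{l'}=(\gamma_l-\gamma_{l'})(D,\gamma_l+\gamma_{l'})$, these vectors have the following properties.
\begin{itemize}
\item $V_r=0$ and $V_1=(d,0)$. For $1<l<r$ the second coordinate of $V_l$ is nonzero.
\item The differences $V_l-V_{l'}$ with $l<l'$ are pairwise non-parallel.
\item For $k<r$, the difference $V_{k+1}-V_k$ is orthogonal to an integer vector $w_k=(1,b_k)$. The $b_k$ are distinct.
\end{itemize}
We choose a large integer $B$ and then a large odd prime $q$, so that in particular these properties persist modulo $q$. Let $\zeta=\exp(2\pi\sqrt{-1}/q)$. We set $V_{r+1}=V_1$ and $e_{r+1}=e_1$.

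\begin{definition}[\bf Sites and Core Points]
A \emph{site} is an element $h=(\alpha,\beta)\in\Fq^2$. Its hyperplane is
\[y_h=\bigl(\zeta^{\ip{h}{V_1}},\dots,\zeta^{\ip{h}{V_r}}\bigr),\qquad\text{so that}\quad y_{h,1}=\zeta^{d\alpha},\quad y_{h,r}=1.\]
The \emph{inner sites} are the elements of $\cH=\{0,\dots,r-2\}\times\Fq$. Sites with $\alpha\in\{-1,r-1\}$ are \emph{outer}. We single out the outer sites
\[h^-=(-1,0),\qquad h^+=(0,B)+w_1+\dots+w_{r-1}.\]
The \emph{core points} are the vectors $\zeta^ge_k-e_{k+1}$ with $(k,g)$ in
\[\cC=\{(k,g)\mid 1\le k<r,\ g\in\Fq\}\ \cup\ \{(r,d\alpha)\mid0\le\alpha\le r-2\}.\]
We write $o=(r,0)$ for the index of the core point $e_r-e_1$.
\end{definition}

Put $i_k(h)=(k,\ip{h}{V_{k+1}-V_k})$. The hyperplane of an inner site contains exactly the core points $i_1(h),\dots,i_r(h)$. That of an outer site contains exactly $i_1(h),\dots,i_{r-1}(h)$.

\begin{example}
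For $r=3$ we may take $V_1=(80,0)$, $V_2=(400,80)$, $w_1=(1,-4)$ and $w_2=(1,-5)$. There are $q$ core points on each of two sides of the coordinate triangle, and two on the third side. The inner sites give $2q$ lines, each through one core point of every side.
\end{example}

We deform the core point $i=(k,g)$ to
\begin{equation}\label{eq:core}
x_i=e^{\tau_i}\zeta^ge_k-e_{k+1}+\sum_{l\ne k,k+1}\xi_{il}e_l,\qquad\text{with }\tau_{(k,0)}=0\text{ for }k<r.
\end{equation}
For an inner or outer site $h$, small $(\tau,\xi)$, and $\eta\in\C^{r-1}$, let $y_h(\eta)$ be the unique vector with last coordinate $1$ such that $\ip{x_{i_k(h)}}{y_h(\eta)}=\eta_k$ for all $k<r$. At $\tau=\xi=0$ we have $y_h(0)=y_h$ and
\begin{equation}\label{eq:deta}
\frac{\partial y_h(\eta)}{\partial\eta_k}=\frac{1}{y_{h,k+1}}\,(y_{h,1},\dots,y_{h,k},0,\dots,0).
\end{equation}
For $h\in\cH$ we define holomorphic functions $z_h$ and $a_{hk}$ of $(\tau,\xi)$ by
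\begin{equation}\label{eq:z}
\ip{x_{i_r(h)}}{y_h(\eta)}=z_h+\sum_{k<r}a_{hk}\eta_k.
\end{equation}
At the origin $z_h=0$, and $|a_{hk}|=1$ by \eqref{eq:deta}. Finally, we consider the cross-ratio
\[\kappa=\frac{\ip{e_1}{y_{h^+}(0)}\,\ip{x_o}{y_{h^-}(0)}}{\ip{x_o}{y_{h^+}(0)}\,\ip{e_1}{y_{h^-}(0)}}.\]

\subsection{Properties of the Configuration}
The first part of the next proposition says that the configuration is rigid. The second says that relaxing any one incidence changes $\kappa$ to first order.

\begin{proposition}\label{pro:config}
If $B$ is large and $q$ is large in terms of $B$, then the following hold.
\begin{enumerate}
\item The functions $z_h$ $(h\in\cH)$ and $\xi_{il}$ form local coordinates at the origin of the $(\tau,\xi)$-space.
\item In these coordinates, every first partial derivative of $\log\kappa$ is nonzero at the origin.
\item For each site $h\ne h^-$ there is an index $v(h)$ such that $\ip{h-h^-}{V_l-V_{v(h)}}\ne0$ in $\Fq$ for all $l\ne v(h)$. One can take $v(h^+)=1$.
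\end{enumerate}
\end{proposition}

\begin{proof}
Within this proof we set $i_r(h^\pm)=o$, and all differentials are taken at the origin. For $i=(k,g)$ put
\[\omega_{ih}=\frac{\ip{dx_i}{y_h}}{\zeta^gy_{h,k}}=d\tau_i+\zeta^{-g}\sum_{l\ne k,k+1}\zeta^{\ip{h}{V_l-V_k}}d\xi_{il},\qquad \Omega_h=\sum_{k=1}^r\omega_{i_k(h),h}.\]
Write $y=y_h(0)$. Differentiating $\ip{x_{i_k(h)}}{y}=0$ gives $d\log y_{k+1}-d\log y_k=\omega_{i_k(h),h}$ for $k<r$. Hence $d\log y_1=-\sum_{k<r}\omega_{i_k(h),h}$. With $d_+=d(r-1)>0$ and $d_-=-d<0$, we obtain
\begin{equation}\label{eq:diff}
dz_h=y_{h,1}\Omega_h\quad(h\in\cH),\qquad d\log\kappa=-\frac{\Omega_{h^+}}{1-\zeta^{d_+}}+\frac{\Omega_{h^-}}{1-\zeta^{d_-}}.
\end{equation}

\smallskip
Part (1): There are $(r-1)q=|\cH|$ free variables $\tau_i$. By \eqref{eq:diff}, it suffices to show that the equations $\sum_{k=1}^r\tau_{i_k(h)}=0$ for $h\in\cH$ imply $\tau=0$. For $k<r$ we can write $\tau_{i_k(\alpha,\beta)}=f_k(\beta-b_k\alpha)$, while $\tau_{i_r(\alpha,\beta)}$ does not depend on $\beta$. The Fourier transform in $\beta$ gives
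\[\sum_{k<r}\hat f_k(s)\,\zeta^{-sb_k\alpha}=0\qquad(s\ne0,\ 0\le\alpha\le r-2).\]
For each $s$ this is a Vandermonde system with distinct nodes. So every $f_k$ is constant, and it vanishes because $\tau_{(k,0)}=0$. Then the remaining $\tau_i$ vanish too.

\smallskip
Part (2): Call a function $\theta$ on $\cH\cup\{h^+,h^-\}$ \emph{balanced} if $\sum_{h:\,i_k(h)=i}\theta_h=0$ for every $i=(k,g)\in\cC$. Suppose that $\theta$ is balanced, with $\theta_{h^+}=1-\zeta^{d_-}$ and $\theta_{h^-}=-(1-\zeta^{d_+})$. Then the $d\tau_i$ cancel in $\sum_h\theta_h\Omega_h$, and \eqref{eq:diff} yields
\begin{equation}\label{eq:stress}
(1-\zeta^{d_+})(1-\zeta^{d_-})\,d\log\kappa=\sum_{h\in\cH}\frac{\theta_h}{y_{h,1}}\,dz_h-\sum_{i=(k,g)}\ \sum_{l\ne k,k+1}\zeta^{-g}s_{il}\,d\xi_{il},
\end{equation}
where
\[s_{il}=\sum_{h:\,i_k(h)=i}\theta_h\,\zeta^{\ip{h}{V_l-V_k}}.\]
We construct such a $\theta$ and show that all $\theta_h$ and all $s_{il}$ are nonzero.

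For $S\subseteq\{1,\dots,r-1\}$ put $w_S=\sum_{k\in S}w_k$. Writing $\delta_h$ for a point mass, define
\[\Gamma^-=\sum_S(-1)^{|S|}\delta_{h^-+w_S},\qquad\Gamma^+=\sum_S(-1)^{r-1-|S|}\delta_{(0,B)+w_S}.\]
These are switching components in the sense of discrete tomography \cite{HT}. The function $\Gamma^\pm$ has value $1$ at $h^\pm$, and the rest of its support lies in $\cH$. It sums to zero along every line of direction $w_k$, so it is balanced at all $(k,g)$ with $k<r$.

Let $M^\pm_\alpha$ be the sum of $\Gamma^\pm$ over the sites with $i_r(h)=(r,d\alpha)$. The polynomials $M^\pm(T)=\sum_{\alpha=0}^{r-2}M_\alpha^\pm T^\alpha$ are
\[M^-(T)=\frac{(1-T)^{r-1}-1}{T}+1,\qquad M^+(T)=(T-1)^{r-1}-T^{r-1}+1.\]
Both vanish at $T=1$ and have degree exactly $r-2$. All coefficients $M^-_\alpha$ are nonzero; in particular $M_0^-=2-r\ne 0$, because $r\ge3$.

Let $\theta^\pm$ be obtained from $\Gamma^\pm$ by subtracting $M_\alpha^\pm/q$ at each inner site $(\alpha,\beta)$. A line of direction $w_k$ contains exactly one site for each $\alpha$, and $\sum_\alpha M^\pm_\alpha=0$. So $\theta^\pm$ is balanced, and we take
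\[\theta=(1-\zeta^{d_-})\,\theta^+-(1-\zeta^{d_+})\,\theta^-.\]

We use the following observation. If $R\in\Z[t,t^{-1}]$ is nonzero and independent of $q$, then $R(\zeta)\notin q\Z[\zeta]$ for all large $q$. This holds because any $q-1$ consecutive powers of $\zeta$ form a $\Z$-basis of $\Z[\zeta]$. Only finitely many polynomials $R$, independent of $q$, occur below.

\emph{The coefficients $\theta_h$.} For $h=(\alpha,\beta)\in\cH$ we have $q\theta_h\equiv-R(\zeta)$ modulo $q\Z[\zeta]$, where
\[R=(1-t^{d_-})M_\alpha^+-(1-t^{d_+})M_\alpha^-.\]
The coefficient of $t^{d_+}$ is $M^-_\alpha\ne0$. Hence $\theta_h\ne0$.

\emph{The coefficients $s_{il}$ for $k<r$.} The inner sites with $i_k(h)=i$ are $h_0+\alpha w_k$ for $0\le\alpha\le r-2$, where $h_0$ has first coordinate $0$. The integer $c=\ip{w_k}{V_l-V_k}$ is nonzero. Modulo $q\Z[\zeta]$, the number $qs_{il}$ is a root of unity times $R(\zeta)$, where
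\[R=(1-t^{d_-})M^+(t^c)-(1-t^{d_+})M^-(t^c).\]
If $c>0$, the term of degree $d_++c(r-2)$ does not cancel. If $c<0$, the term of degree $d_-+c(r-2)$ does not cancel. Hence $s_{il}\ne0$.

\emph{The coefficients $s_{il}$ for $i=(r,d\alpha)$.} Here $1<l<r$, so $\sum_\beta\zeta^{\ip{(\alpha,\beta)}{V_l}}=0$ and the corrections $M^\pm_\alpha/q$ drop out. Thus $s_{il}=R(\zeta)$, where
\[R=(1-t^{d_-})A^+(t)-(1-t^{d_+})A^-(t),\qquad A^\pm(t)=\sum_{h:\,i_r(h)=i}\Gamma^\pm_h\,t^{\ip{h}{V_l}},\]
and $\Gamma^\pm$ is now read as a function on $\Z^2$. The polynomial $A^-$ does not depend on $B$, and $A^-(1)=M^-_\alpha\ne0$. The polynomial $A^+$ is $t^{B(\gamma_l^2-1)}$ times a Laurent polynomial independent of $B$. For large $B$ the two summands of $R$ therefore have no exponent in common. Hence $R\ne0$ and $s_{il}\ne0$. By \eqref{eq:stress}, this proves (2).

\smallskip
Part (3): The nonzero vector $h-h^-$ is orthogonal to at most one of the differences $V_l-V_{l'}$ with $l<l'$. Since $r\ge3$, we can choose $v(h)$ outside that pair. For $h^+$ we have $h^+-h^-=(r,B+\sum_kb_k)$. Its product with $V_r-V_1$ is $-rd$. For $1<l<r$, its product with $V_l-V_1$ is a nonzero integer when $B$ is large. These integers stay nonzero modulo a large prime $q$.
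\end{proof}

\section{Non-Real Solutions in Rank at Least Three}\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}[Main Theorem]\label{th:main}
For every $r\ge3$ there exist $m_0=m_0(r)$ and $c=c(r)>0$ with the following property. If $n\ge m\ge m_0$, then for every positive $m\times n$ data matrix $U$, the function $\ell_U$ has at least $2^{cn}$ non-real critical points on $\cM_r(m,n)$.
\end{theorem}

\begin{corollary}\label{cry:main}
\leavevmode
\begin{enumerate}
\item Let $r\ge3$ and $n\ge m\ge m_0(r)$. For generic positive data, the likelihood equations of $\cM_r(m,n)$ and of $\cM_{m+1-r}(m,n)$ have at most $N_r(m,n)-2^{cn}$ real solutions.
\item Let $r\ge1$. The model $\cM_r(m,n)$ is fully real for all $m,n\ge r$ if and only if $r\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorems \ref{th:main} and \ref{th:dual}. Part (2) follows from Part (1), from Theorem \ref{th:two} and transposition, and from $N_1(m,n)=1$.
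\end{proof}

\subsection{Proof of the Main Theorem}
We place a few small rows and columns near the configuration of Section \ref{sec:config}. Almost all of the mass of the data goes to rows near $e_1$ and columns near $y_{h^+}$. Then $F_U$ is approximately $\log\kappa$ plus small multiples of the logarithms of the entries that vanish on the configuration. A function $\lambda z+\delta\log z$ with $\lambda\ne0$ has its critical point at $z=-\delta/\lambda$, so Proposition \ref{pro:config} suggests a critical point nearby.

The difficulty is that a row or column may be arbitrarily small, and may be concentrated in a few entries. We therefore choose the position of each row and column according to its own entries, and estimate its equations relative to its own mass.

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $B$ and $q$ as in Proposition \ref{pro:config}, and put $h^*=h^++(0,1)$. All constants in $O(\cdot)$, and the constant $c_1>0$ below, depend only on this configuration. We choose $\varepsilon>0$ small in terms of these constants, and then $m_0$ large in terms of $\varepsilon$. Scale $U$ so that $u_{++}=1$, and put $\nu_0=1$. Then $|u_{0j}|=\nu_j$ for all $j\geq 0$. The \emph{mass} of a set of entries of $U$ is their sum.

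\medskip\noindent\textbf{Step 1. Core rows and frame columns.}
For $i,j\ge1$, say that column $j$ is \emph{tied} to row $i$ if $u_{ij}\ge\varepsilon^4\nu_j$. A column is tied to at most $\varepsilon^{-4}$ rows. By averaging, at least $m/3$ rows satisfy $\mu_i\le3/m$ and have at most $3\varepsilon^{-4}n/m$ columns tied to them. We identify $|\cC|-1$ of these rows with $\cC\setminus\{o\}$, and row $0$ with $o$. These are the \emph{core rows}, and all other rows are \emph{ordinary}.

From now on, a column is \emph{tied} if it is tied to a core row other than $o$. For large $m_0$ there are at most $n/8$ tied columns, and
\begin{equation}\label{eq:coremass}
\sum_{i\in\cC\setminus\{o\}}\mu_i\le\varepsilon^{12},\qquad \frac2n\le\varepsilon^{12}.
\end{equation}
Call a column $j\ge1$ \emph{spare} if it is not tied and $\nu_j\le2/n$. There are at least $3n/8$ spare columns.

Two columns $j,j'\ge1$ \emph{clash} if $u_{ij}\ge\varepsilon^6\mu_i$ and $u_{ij'}\ge\varepsilon^6\mu_i$ for some $i\ge1$. At most $m\varepsilon^{-12}\le n\varepsilon^{-12}$ pairs clash. So a random set of $r$ spare columns contains a clashing pair with probability $O(\varepsilon^{-12}/n)<1$. We choose $r$ spare columns of which no two clash, renumber them $1,\dots,r$, and call them the \emph{frame columns}.

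\medskip\noindent\textbf{Step 2. A site for every other column.}
We assign a site $h_j$ to each non-frame column $j$ as follows.
\begin{itemize}
\item Column $0$ gets $h^-$.
\item A tied column gets an inner site with $\alpha\ne0$ whose hyperplane contains a core point $i\ne o$ to which the column is tied. Such a site exists for every $i\ne o$, and its hyperplane does not contain the core point $o$.
\item Each inner site that is still empty gets one spare column.
\item We fix a set $\mathcal S$ of $\lfloor\varepsilon^8n\rfloor$ further spare columns, and assign $h^*$ to the columns of an arbitrary subset of $\mathcal S$.
\item All remaining columns get $h^+$.
\end{itemize}
Let $J_h$ be the set of columns with site $h$. For $h\in\cH$ we define positive numbers $\rho_j$ with $\sum_{j\in J_h}\rho_j=1$. If $J_h$ is a single spare column, put $\rho_j=1$. If $J_h$ consists of tied columns, put
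\[\psi_j=\sum_{k=1}^ru_{i_k(h),j},\qquad\rho_j=\psi_j\Big/\sum_{j'\in J_h}\psi_{j'}.\]
In the second case all summands of $\psi_j$ are positive, $\psi_j\ge\varepsilon^4\nu_j$, and $\sum_{j'}\psi_{j'}\le\varepsilon^{12}$ by \eqref{eq:coremass}. In both cases
\begin{equation}\label{eq:share}
\nu_j\le\varepsilon^8\rho_j\qquad(h\in\cH,\ j\in J_h).
\end{equation}
In particular, the columns $j\ge1$ outside $J_{h^+}$ have total mass $O(\varepsilon^8)$.

\medskip\noindent\textbf{Step 3. A vertex for every ordinary row.}
An ordinary row $i$ has \emph{type A} if $u_{il}\ge\varepsilon^2\mu_i$ for some frame column $l$. Then we put $v_i=l$. Since frame columns do not clash, $u_{il'}<\varepsilon^6\mu_i$ for the other frame columns $l'$.

All other ordinary rows have \emph{type B}. If such a row has at least half of its mass in $J_{h^+}$, put $h(i)=h^+$. Otherwise, as $r\varepsilon^2\le1/4$, it has at least a quarter of its mass in non-frame columns outside $J_{h^+}$. We then choose $h(i)\in\cH\cup\{h^*\}$ such that the row has mass at least $\mu_i/(4|\cH|+4)$ in $J_{h(i)}$. In both cases we put $v_i=v(h(i))$, as in Proposition \ref{pro:config}(3).

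The rows of type A have total mass $O(\varepsilon^{10})$. The rows of type B with $h(i)\ne h^+$ have total mass $O(\varepsilon^8)$. Hence
\begin{equation}\label{eq:bulk}
\sum_{i\text{ ordinary},\ v_i=1}\ \ \sum_{j\in J_{h^+}}u_{ij}=1-O(\varepsilon^8).
\end{equation}

\medskip\noindent\textbf{Step 4. The equations.}
Consider the matrices $p_{ij}=\ip{x_i}{y_j}$ in which
\begin{itemize}
\item the core rows are given by \eqref{eq:core}, in the coordinates $(z,\xi)$ of Proposition \ref{pro:config}(1);
\item $x_i=e_{v_i}+\sum_{l\ne v_i}\xi_{il}e_l$ for ordinary rows;
\item $y_l=e_l$ for frame columns, and $y_j=y_{h_j}(\eta_j)$ with $\eta_j\in\C^{r-1}$ for all other columns.
\end{itemize}
For small $(z,\xi,\eta)$ these matrices have rank $r$, because the core points span $\C^r$.

This is a normal form. The frame columns fix a basis of $\C^r$, and one coordinate fixes the scale of each row and of each non-frame column. The conditions $\tau_{(k,0)}=0$ fix the relative scales of the frame columns. Thus a point of $X_r(m,n)$ determines its normalized vectors $x_i,y_j$ uniquely and holomorphically. So $(z,\xi,\eta)$ are local coordinates on $X_r(m,n)$ wherever no entry vanishes.

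The entries that vanish at the origin are the $\xi_{il}$, the $\eta_{jk}$, and the entries $z_h+\sum_ka_{hk}\eta_{jk}$ for $h\in\cH$ and $j\in J_h$. Let $G$ be the sum of $u_{ij}\log p_{ij}$ over all other entries. Up to renaming variables, these other entries belong to a finite list of functions that depends only on the configuration. So their logarithms have first and second derivatives $O(1)$ on a polydisc of fixed radius.

Introduce a variable $\sigma_j$ for each column with an inner site, and put
\[L=G+\sum_{h\in\cH}\sum_{j\in J_h}\sigma_j\sum_{k<r}a_{hk}\eta_{jk}.\]
Consider the system
\begin{align}
\xi_{il}\,\frac{\partial L}{\partial\xi_{il}}&=-u_{il},&\eta_{jk}\,\frac{\partial L}{\partial\eta_{jk}}&=-u_{i_k(h_j),j},\label{eq:sys1}\\
\sum_{j\in J_h}\sigma_j&=-\frac{\partial L}{\partial z_h},&\sigma_j\Bigl(z_h+\sum_{k<r}a_{hk}\eta_{jk}\Bigr)&=u_{i_r(h),j}.\label{eq:sys2}
\end{align}
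Here \eqref{eq:sys1} runs over all variables $\xi_{il}$ and $\eta_{jk}$, and \eqref{eq:sys2} runs over $h\in\cH$ and $j\in J_h$.

The bordered data have no zero entry. So at a solution in the polydisc, no entry $p_{ij}$ vanishes. Eliminating $\sigma_j$ by the last equation turns the other three into $\partial F_U/\partial\xi_{il}=0$, $\partial F_U/\partial\eta_{jk}=0$ and $\partial F_U/\partial z_h=0$. Hence every such solution is a critical point of $F_U$.

Let $\kappa_h\ne0$ be the value of $\partial\log\kappa/\partial z_h$ at the origin. We look for a solution in the compact convex set $\mathcal D$ defined by
\begin{itemize}
\item $|\xi_{il}|\le\varepsilon$ for rows of type B, and $|\xi_{il}|\le\varepsilon^3$ for all other rows;
\item $|z_h|\le\varepsilon^3$ and $|\eta_{jk}|\le\varepsilon^3$;
\item $|\sigma_j/\rho_j+\kappa_h|\le\sqrt\varepsilon$ for $h\in\cH$ and $j\in J_h$.
\end{itemize}
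On $\mathcal D$ we have $y_j=y_{h_j}+O(\varepsilon^3)$, since $y_j$ does not depend on the ordinary rows.

\medskip\noindent\textbf{Step 5. Four estimates on $\mathcal D$.}

\emph{Core variables.} Let $s$ be one of the $z_h$, or a variable $\xi_{il}$ of a core row. For a pair $(i,j)$ in \eqref{eq:bulk}, the cross-ratio $Z_{ij}$ in \eqref{eq:F} becomes $\kappa$ when $\xi_i$, $\eta_j$ and $\eta_0$ are set to zero. The other pairs contribute $O(\varepsilon^8)$ to $\partial G/\partial s$. Since $\sum_j|\sigma_j|=O(1)$, we also have $\partial(L-G)/\partial s=O(\varepsilon^3)$. Therefore
\begin{equation}\label{eq:est1}
\frac{\partial L}{\partial s}=\frac{\partial\log\kappa}{\partial s}(0)+O(\varepsilon).
\end{equation}
By Proposition \ref{pro:config}(2), this is bounded away from zero.

\emph{Ordinary rows.} Let $i$ be ordinary, $v=v_i$, and $l\ne v$. Then $\partial L/\partial\xi_{il}=\sum_ju_{ij}y_{j,l}/p_{ij}$, where $j$ runs over the non-frame columns, including $0$. Multiply by $-\zeta^{-\ip{h^-}{V_l-V_v}}$ and use $u_{i0}=-\mu_i$. The real part of the result is
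\[\sum_{l'=1}^ru_{il'}+\sum_{j>r}u_{ij}\Bigl(1-\operatorname{Re}\zeta^{\ip{h_j-h^-}{V_l-V_v}}\Bigr),\]
up to an error of $O(\varepsilon^3\mu_i)$ for type A and $O(\varepsilon\mu_i)$ for type B.

All terms in this expression are nonnegative. For type A the first sum is at least $\varepsilon^2\mu_i$. For type B the columns in $J_{h(i)}$ contribute at least a fixed positive multiple of $\mu_i$, by Proposition \ref{pro:config}(3). Hence
\begin{equation}\label{eq:est2}
\Bigl|\frac{\partial L}{\partial\xi_{il}}\Bigr|\ge\tfrac12\varepsilon^2\mu_i\quad\text{(type A)},\qquad\Bigl|\frac{\partial L}{\partial\xi_{il}}\Bigr|\ge c_1\mu_i\quad\text{(type B)}.
\end{equation}

\emph{Columns with an outer site.} Let $h=h_j\in\{h^-,h^+,h^*\}$. Then $|u_{ij}|\le\varepsilon^4\nu_j$ for all core rows $i\ne o$. For $j\ge1$ this holds because $j$ is not tied, and for $j=0$ it follows from \eqref{eq:coremass}. By \eqref{eq:deta},
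\[y_{h,k+1}\frac{\partial L}{\partial\eta_{jk}}=\sum_{i\text{ ordinary},\ v_i\le k}u_{ij}\ +\ u_{0j}\,\frac{y_{h,1}}{y_{h,1}-1}\ +\ O(\varepsilon\nu_j).\]
The first sum is real. The fraction is not real, because $y_{h,1}$ is a primitive $q$-th root of unity. Taking imaginary parts gives
\begin{equation}\label{eq:est3}
\Bigl|\frac{\partial L}{\partial\eta_{jk}}\Bigr|\ge c_1\nu_j.
\end{equation}

\emph{Columns with an inner site.} Let $h\in\cH$ and $j\in J_h$. The number $|\sigma_ja_{hk}|/\rho_j$ is bounded above and below, and $\partial G/\partial\eta_{jk}=O(\nu_j)$. By \eqref{eq:share},
\begin{equation}\label{eq:est4}
\frac{\partial L}{\partial\eta_{jk}}=\sigma_ja_{hk}\bigl(1+O(\varepsilon^8)\bigr).
\end{equation}

\medskip\noindent\textbf{Step 6. A fixed point.}
We define a map $(z,\xi,\eta,\sigma)\mapsto(z',\xi',\eta',\sigma')$ on $\mathcal D$. First put
\[\xi'_{il}=-u_{il}\Big/\frac{\partial L}{\partial\xi_{il}},\qquad\eta'_{jk}=-u_{i_k(h_j),j}\Big/\frac{\partial L}{\partial\eta_{jk}}.\]
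Steps 1--3 bound the numerators, and Step 5 bounds the denominators:
\begin{center}\small
\begin{tabular}{|l|c|c|c|}\hline
Variable & Numerator at most & Denominator & New value\\ \hline
$\xi_{il}$, core row & $\nu_l\le\varepsilon^{12}$ & \eqref{eq:est1} & $O(\varepsilon^{12})$\\ \hline
$\xi_{il}$, type A & $\varepsilon^6\mu_i$ & \eqref{eq:est2} & $O(\varepsilon^4)$\\ \hline
$\xi_{il}$, type B & $\varepsilon^2\mu_i$ & \eqref{eq:est2} & $O(\varepsilon^2)$\\ \hline
$\eta_{jk}$, outer site & $\varepsilon^4\nu_j$ & \eqref{eq:est3} & $O(\varepsilon^4)$\\ \hline
$\eta_{jk}$, inner site & $\nu_j\le\varepsilon^8\rho_j$ & \eqref{eq:est4} & $O(\varepsilon^8)$\\ \hline
\end{tabular}
\end{center}
Next, for $h\in\cH$ and $j\in J_h$, put
\[S_h=-\frac{\partial L}{\partial z_h},\qquad\tilde\psi_j=u_{i_r(h),j}-\sigma_j\sum_{k<r}a_{hk}\eta'_{jk},\qquad z'_h=\frac1{S_h}\sum_{j\in J_h}\tilde\psi_j.\]
By \eqref{eq:est1} and \eqref{eq:est4},
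\[S_h=-\kappa_h+O(\varepsilon),\qquad\tilde\psi_j=u_{i_r(h),j}+\sum_{k<r}u_{i_k(h),j}\bigl(1+O(\varepsilon^8)\bigr).\]
Thus $\tilde\psi_j=O(\nu_j)$, and $z'_h=O(\varepsilon^8)$ by \eqref{eq:share}.

If $J_h$ is a single spare column, put $\sigma_j'=S_h$. If $J_h$ consists of tied columns, then the entries $u_{i_k(h),j}$ are positive, so $\tilde\psi_j=\psi_j(1+O(\varepsilon^8))$. In this case the sum of the $\tilde\psi_j$ is nonzero, and we put
\[\sigma'_j=S_h\,\tilde\psi_j\Big/\sum_{j'\in J_h}\tilde\psi_{j'}.\]
In both cases $\sigma_j'/\rho_j=-\kappa_h+O(\varepsilon)$.

For small $\varepsilon$ we have thus defined a continuous map from $\mathcal D$ to itself. By Brouwer's theorem it has a fixed point. There \eqref{eq:sys1} holds by definition. Moreover $\sum_{j\in J_h}\sigma_j=S_h$ and $\sigma_jz_h=\tilde\psi_j$, which is \eqref{eq:sys2}. So the fixed point gives a critical point of $F_U$ on $X_r(m,n)$.

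\medskip\noindent\textbf{Step 7. Conclusion.}
For the core rows $i=(1,1)$ and $i'=(1,0)$ and the frame columns $1$ and $2$, we have
\[\frac{p_{i1}\,p_{i'2}}{p_{i2}\,p_{i'1}}=e^{\tau_i}\zeta=\zeta+O(\varepsilon^3).\]
This number is not real, so the critical point is not real.

Finally, $y_{h^+}\ne y_{h^*}$, and the normalized vectors satisfy $y_j=y_{h_j}+O(\varepsilon^3)$. Hence different subsets of $\mathcal S$ in Step 2 give different critical points. By Proposition \ref{pro:border}, the function $\ell_U$ has at least $2^{\lfloor\varepsilon^8n\rfloor}$ non-real critical points. This proves the theorem with $c=\varepsilon^8/2$.
\end{proof}

\end{document}
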